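# Exact IVQR estimators: A bias theory to all orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the bias of estimators that exactly minimize a norm of the sample moments in just-identified instrumental variable quantile regression (IVQR). Franguridi, Gafarov and Wüthrich (2020) state a formula for this bias with error $o(1/n)$. We show by example that the formula omits a term of order $1/n$, and we prove a corrected formula with error $O(n^{-3/2})$. For smooth densities, regular instruments and equivariant tie-breaking, we expand the bias in powers of $1/n$ to every order. The leading coefficient can be consistently estimated. Its algorithm-dependent part vanishes when ties are broken symmetrically and $2\tau n$ is an integer, where $\tau$ is the quantile level. This leaves a closed form with error $O(n^{-2})$. A split-sample jackknife reduces the bias below any given power of $1/n$. The results rest on a new bound: the minimal sample moment and the diameter of the solution set are of order $1/n$, with exponential tails.

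**JEL Classification:** C21, C26.

**Keywords:** instrumental variable quantile regression, exact estimators, higher-order bias, leave-one-out, Poisson process, stationary phase, jackknife.

## 1 Introduction

The IVQR model of Chernozhukov and Hansen (2005) extends the quantile regression (QR) of Koenker and Bassett (1978) to endogenous regressors. Mixed integer programming makes it possible to minimize a norm of its sample moments exactly (Chen and Lee, 2018; Zhu, 2019). Such estimators are practical mainly in small samples, where bias matters most.

For smooth moment conditions, the bias is found by Taylor expansion (Rilstone et al., 1996; Newey and Smith, 2004). The IVQR sample moments are step functions and, unlike those of QR, are not the gradient of a convex function. They need not have a zero, and the minimizers of their norm form a set that may be disconnected. Both features affect the estimator at order $1/n$, which is also the order of the bias.

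Franguridi, Gafarov and Wüthrich (2020), henceforth FGW, developed a higher-order theory for these estimators. Their Theorem 5 is a stochastic expansion, and their Theorem 6 is a bias formula with error $o(1/n)$. A later version (Franguridi et al., 2025) derives the expansion by empirical process methods and adds a finite-difference bias correction. We cite theorem and equation numbers from the 2020 text. Our contribution has three parts.

**Sharp localization.** Theorem 1 shows that the minimal sample moment and the diameter of the set of near-minimizers are of order $1/n$, with exponential tails. FGW obtain $O_p(n^{-1+\gamma})$ for every $\gamma>0$ when the regressors have finitely many directions. To our knowledge, the best earlier bound on the minimal moment is $O_p(\log n/n)$, from the later version.

**Corrected bias formula.** Example 2 satisfies all the assumptions of FGW and violates their bias formula at order $1/n$. Theorem 2 repairs the formula by evaluating the sample moments a short distance above and below the fitted hyperplane. The error is $O(n^{-3/2})$. A weaker version, still with error $o(1/n)$, holds for every measurable choice of minimizer.

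**Expansion to all orders.** Theorem 3, our main result, expands the bias and all other moments in integer powers of $1/n$, with coefficients periodic in $n$. FGW regard two components of the bias as impossible to estimate consistently. We express their corrected sum as an integral over a Poisson process and give conditions under which it is zero. The theorem also covers classical QR.

**Practical implications.** Under the conditions of Theorem 3, a jackknife with suitable subsample sizes has bias $O(n^{-N})$ for any prescribed $N$. It needs no density estimate and has the same first-order distribution as the original estimator.

**Outline.** Section 2 describes the model and the counterexample. Section 3 gives the localization theorem and the resulting stochastic expansion. Section 4 contains the bias results, and Section 5 discusses their use. Longer proofs are in the Appendix.

## 2 Setup and background

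### 2.1 The IVQR model

The observations $X_i=(Y_i,W_i,Z_i)$, $i=1,\dots,n$, are i.i.d., with $W_i,Z_i\in\mathbb R^k$. For a fixed $\tau\in(0,1)$,
$$P(\varepsilon\le 0\mid Z)=\tau,\qquad \varepsilon\triangleq Y-W'\theta_0. \tag{1}$$
Write $\mathbb E_n$ for the sample average and define
$$m_i(\theta)\triangleq(1\{Y_i\le W_i'\theta\}-\tau)Z_i,\qquad g\triangleq\mathbb Em,\qquad \hat g\triangleq\mathbb E_nm,\qquad S\triangleq n\hat g .$$
The Euclidean norm is $|\cdot|$. The positive constants $C,c$ do not depend on $n$ and may change from line to line.

**Assumption 1 (Regressors and instruments).** $|W|\le M$ and $|Z|\le M$ a.s.

**Assumption 2 (Conditional density).** Given $(W,Z)$, the error $\varepsilon$ has CDF $F(\cdot|W,Z)$ and a bounded density $f(\cdot|W,Z)$. On a fixed neighborhood of zero, $f$ has a bounded Lipschitz derivative $f'$. All bounds are uniform in $(W,Z)$.

**Assumption 3 (Identification).** $\theta_0$ is an interior point of the compact set $\Theta$ and is the only zero of $g$ in $\Theta$. The matrix $G\triangleq\mathbb Ef(0|W,Z)ZW'$ is nonsingular.

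These are essentially the conditions of FGW, with uniform bounds on the derivatives and without their sparsity restriction on $W$. They imply that, for all $e\in\mathbb R$ and $\theta\in\Theta$,
$$F(e|W,Z)=F(0|W,Z)+f(0|W,Z)e+\tfrac12f'(0|W,Z)e^2+O(|e|^3),\qquad |g(\theta)|\ge c|\theta-\theta_0|. \tag{2}$$
The matrix $\Omega\triangleq\operatorname{Var}m(\theta_0)=\tau(1-\tau)\mathbb EZZ'$ is positive definite because $G$ is nonsingular. Put $\Sigma\triangleq G^{-1}\Omega (G^{-1})'$ and
$$\kappa\triangleq(\tau-\tfrac12)\,\mathbb Ef(0|W,Z)ZW'G^{-1}Z,\qquad \nu\triangleq\tfrac12\,\mathbb Ef'(0|W,Z)Z\,W'\Sigma W. \tag{3}$$
In the notation of FGW, these are $\kappa_1(\tau)$ and $\frac12Q'\mathrm{vec}(\Omega)$.

### 2.2 Exact estimators and tie-breaking

Fix a norm $\|\cdot\|$ on $\mathbb R^k$ and a tolerance $K\ge0$. Define
$$\hat A\triangleq\{\theta\in\Theta:\|S(\theta)\|\le\min_\Theta\|S\|+K\},\qquad \hat\Gamma\triangleq\text{closure of }\{(\theta,S(\theta)):\theta\in\hat A\}. \tag{4}$$
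When $K=0$, $\hat A$ is the argmin set. An *exact estimator* is any measurable $\hat\theta$ in the closed convex hull of $\hat A$.

A *selection rule* is a Borel map $\sigma$ that assigns to each nonempty compact $\Gamma\subset\mathbb R^k\times\mathbb R^k$ a point in the convex hull of its first projection. It defines the exact estimator $\sigma(\hat\Gamma)$. The rule is *equivariant* if
$$\sigma(\{(a+b\theta,s):(\theta,s)\in\Gamma\})=a+b\,\sigma(\Gamma)\quad\text{for all }a\in\mathbb R^k,\ b>0.$$
It is *symmetric* if, in addition, $\sigma(-\Gamma)=-\sigma(\Gamma)$.

The *corner rule* picks the lexicographically smallest point of the projection. It is equivariant. The *midpoint rule* averages the lexicographically smallest and largest points. It is symmetric.

**Example 1 (Classical QR).** Let $W=Z$ and $K\ge k\sup_{|z|\le M}\|z\|$. A point solves the QR problem if and only if zero is in the convex hull of the limiting values of $S$ at that point. Almost surely at most $k$ residuals vanish at any point, so at a solution all these values have norm at most $K$.

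The QR solutions in the interior of $\Theta$ are therefore the interior points with $0\in\operatorname{conv}\{s:(\theta,s)\in\hat\Gamma\}$. Apply the midpoint rule to the set of points with this property, or to the whole projection if that set is empty. The resulting rule is symmetric. By convexity and (A.1) below, it returns the QR estimator over $\Theta$, with midpoint tie-breaking, outside an event of probability $Ce^{-cn}$. $\square$

### 2.3 A complication due to small residuals

For $h\ge0$, define the shifted sample moments
$$\bar g_h(\theta)\triangleq\mathbb E_n\left(\tfrac12 1\{Y\le W'\theta+h\}+\tfrac121\{Y<W'\theta-h\}-\tau\right)Z. \tag{5}$$
Theorem 6 of FGW, in the form of their equations (64)–(65), asserts that every corner solution satisfies
$$\mathbb E\hat\theta-\theta_0=G^{-1}\left[\mathbb E\bar g_0(\hat\theta)-\frac{\kappa+\nu}n\right]+o\left(\frac1n\right). \tag{6}$$
This accounts for residuals that are exactly zero. But minimization also selects on the nonzero residuals of order $1/n$, and their effect need not cancel.

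**Example 2 (Failure of (6)).** Let $\tau=\frac12$, $W=1$, $Y\sim\text{Uniform}(0,1)$ and $\Theta=[0,\frac34]$. Let $Z\in\{-1,1\}$ be independent of $Y$, with mean $\mu\in(0,1)$. Then $\theta_0=\frac12$, $G=\mu$, $\Sigma=1/(4\mu^2)$ and $\kappa=\nu=0$. Take $n$ even, $K=0$, and the corner rule.

Put $U(\theta)=\sum_iZ_i1\{Y_i>\theta\}$. Then $S(\theta)=U(0)/2-U(\theta)$ is integer valued and moves by steps $\pm1$. Outside an event of probability $Ce^{-cn}$, we have $S(0)<0<S(\frac34)$. In that case $\hat\theta$ is the first zero of $S$, it is reached by a step $+1$, and $\bar g_0(\hat\theta)=-1/(2n)$. So (6) predicts the bias $-1/(2\mu n)$.

Given the instruments, $U(\theta)/(1-\theta)$ is a bounded martingale on $[0,\frac34]$. Stop it at the first zero of $S$, where $U=U(0)/2$, or at $\frac34$ if there is none. Optional stopping on $\{U(0)>0\}$ gives
$$\mathbb E(1-\hat\theta)^{-1}=2+O(ne^{-cn}).$$
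With $\delta=\hat\theta-\frac12$, we have $(1-\hat\theta)^{-1}=2+4\delta+8\delta^2+O(|\delta|^3)$. Corollary 1 and Lemma B.2 below give $\mathbb E|\delta|^3=O(n^{-3/2})$ and $\mathbb E\delta^2=\Sigma/n+O(n^{-3/2})$. Hence
$$\mathbb E\hat\theta-\theta_0=-\frac1{2\mu^2n}+O(n^{-3/2}).$$
Formula (6) captures only the fraction $\mu$ of the bias. It is correct in the limiting case $\mu=1$, which is the sample median. $\square$

## 3 Higher order properties of exact estimators

### 3.1 Localization of the solution set

Let $L(t)\triangleq\{\theta\in\Theta:\|S(\theta)\|\le t\}$.

**Theorem 1.** Suppose that Assumptions 1–3 hold. For all $n$ and $t>0$, with probability at least $1-Ce^{-ct}$, the set $L(t)$ is nonempty and lies in a closed cube of side at most $Ct/n$ on which $\|S\|\le Ct$.

**Proof.** See Appendix A. $\square$

Like FGW, we locate a near-root by Newton steps. A bound on the fluctuations of $S$ that is uniform in $\theta$ costs a logarithm. We avoid it by controlling the fluctuations only at grid points where $S$ is already small. At each scale, the expected number of such points is bounded.

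**Corollary 1.** Under Assumptions 1–3, any two exact estimators $\hat\theta,\tilde\theta$, possibly based on different norms, satisfy
$$P\big(n|\hat g(\hat\theta)|+n|\hat\theta-\tilde\theta|+n\operatorname{diam}\hat A>t\big)\le Ce^{-ct},\qquad P(|\hat\theta-\theta_0|>t)\le Ce^{-cnt^2}.$$

**Proof.** If $t\ge1$ and $L(t)\ne\emptyset$, the sets (4) for both estimators lie in $L(Ct)$. The first bound then follows from Theorem 1. For $\theta\in\hat A$, we have $\|g(\theta)\|\le2\sup\|\hat g-g\|+K/n$. The second bound follows from (2) and (A.1). $\square$

### 3.2 Bahadur–Kiefer representation

Define
$$\hat\theta_1\triangleq\theta_0-G^{-1}\hat g(\theta_0),\qquad B_n(\theta)\triangleq\sqrt n\,[\hat g(\theta)-g(\theta)-\hat g(\theta_0)],\qquad \mathcal Q(v)\triangleq\mathbb Ef'(0|W,Z)Z(W'v)^2 .$$

**Corollary 2.** Under Assumptions 1–3, every exact estimator satisfies $\mathbb E|\hat\theta-\hat\theta_1|^2=O(n^{-3/2})$ and
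$$\hat\theta-G^{-1}\hat g(\hat\theta)=\hat\theta_1-G^{-1}\left[\frac{B_n(\hat\theta)}{\sqrt n}+\frac12\mathcal Q(\hat\theta_1-\theta_0)\right]+O_p(n^{-5/4}), \tag{7}$$
where $\hat g(\hat\theta)=O_p(n^{-1})$ and $B_n(\hat\theta)=O_p(n^{-1/4})$.

**Proof.** Lemma B.2 gives the first claim for selection rules, and Corollary 1 extends it to all exact estimators. Expand $g(\hat\theta)$ in the definition of $B_n$ by (2). Replacing $\hat\theta$ by $\hat\theta_1$ in the quadratic term costs $O_p(n^{-1/2}n^{-3/4})$, which gives (7). Solving (7) for $B_n$ gives its order. $\square$

This is the expansion in Theorem 5 of FGW, without sparsity and without the factors $n^\gamma$. The orders $n^{-1}$ and $n^{-1/4}$ cannot be improved even for sample quantiles (FGW, Example 2; Kiefer, 1967).

## 4 Higher-order bias of exact estimators

### 4.1 Bias formula

**Theorem 2.** Suppose that Assumptions 1–3 hold.

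(a) Let $\hat\theta=\sigma(\hat\Gamma)$ for any selection rule. Uniformly in $0\le h\le1$,
$$\mathbb E\hat\theta-\theta_0=G^{-1}\left[\mathbb E\bar g_h(\hat\theta)-\frac{\kappa+\nu}n\right]+O\left(n^{-3/2}+h^2+\frac{e^{-cnh}}n\right). \tag{8}$$
In particular, the error is $O(n^{-3/2})$ when $(\log n)^2/n\le h\le n^{-3/4}$.

(b) Let $\tilde\theta$ be any exact estimator, and put $\tilde g_h\triangleq h^{-1}\int_0^h\bar g_r\,dr$. For $h=n^{-3/5}$,
$$\mathbb E\tilde\theta-\theta_0=G^{-1}\left[\mathbb E\tilde g_h(\tilde\theta)-\frac{\kappa+\nu}n\right]+O\big(n^{-6/5}\sqrt{\log n}\big). \tag{9}$$

**Proof.** (a) Let $\theta_0+\delta^\pm$ be the estimator computed with $Y_1$ replaced by $\pm\infty$, and write $F_1=F(\cdot|W_1,Z_1)$. By Lemma B.3,
$$\mathbb E\bar g_h(\hat\theta)=\mathbb EZ_1\left[\tfrac12F_1(W_1'\delta^++h)+\tfrac12F_1(W_1'\delta^--h)-\tau\right]+O(e^{-cnh}/n). \tag{10}$$
Expand $F_1$ by (2). The constant term vanishes by (1). In the linear term $h$ cancels, and Lemma B.4 shows that this term equals $G(\mathbb E\hat\theta-\theta_0)+\kappa/n+O(n^{-3/2})$.

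For the quadratic term, let $\theta_0+\delta^*$ be the estimator without observation 1. By (B.1), $|\delta^\pm-\delta^*|\le\Delta$, where $n\Delta$ has exponential tails. Thus
$$\tfrac14(W_1'\delta^++h)^2+\tfrac14(W_1'\delta^--h)^2=\tfrac12(W_1'\delta^*)^2+O(\Delta|\delta^*|+\Delta^2+h^2).$$
Since $\delta^*$ is independent of $X_1$, Lemma B.2 shows that the quadratic term is $\nu/n+O(n^{-3/2}+h^2)$. The cubic remainder is $O(n^{-3/2}+h^3)$.

(b) Let $\hat\theta$ be given by the corner rule. Averaging (8) over shifts in $[0,h]$ gives (9) for $\hat\theta$, with error $O(n^{-3/2}+h^2+n^{-2}h^{-1})$. Next, put $\hat G_h(\theta)=(2h)^{-1}\mathbb E_nZW'1\{|Y-W'\theta|\le h\}$. Then
$$\tilde g_h(\tilde\theta)-\tilde g_h(\hat\theta)=\int_0^1\hat G_h\big(\hat\theta+v(\tilde\theta-\hat\theta)\big)\,dv\;(\tilde\theta-\hat\theta).$$
Assumption 2 gives $|\mathbb E\hat G_h(\theta)-G|\le C(|\theta-\theta_0|+h)$. By Lemma B.5, Corollary 1 and the Cauchy–Schwarz inequality, the right side has expectation
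$$G\,\mathbb E(\tilde\theta-\hat\theta)+O\left(n^{-1}\left[n^{-1/2}+h+\sqrt{\log n/(nh)}\right]\right).$$
This proves (9). $\square$

At $h=0$, the main term of (8) is that of (6) and the error bound is $O(1/n)$. Example 2 shows that this error does occur. It decays exponentially in $nh$, which measures the number of residuals that the shift passes.

### 4.2 Expansion to all orders

Formula (8) still contains the unevaluated term $\mathbb E\bar g_h(\hat\theta)$. To evaluate it and to go to higher orders, we add the following condition.

**Assumption 4 (Smooth density and regular instruments).**

1. On a fixed neighborhood of zero, $f(\cdot|W,Z)$ is infinitely differentiable, and each derivative is bounded uniformly in $(W,Z)$.
2. $Z=(Z^d,Z^c)$, where $Z^d$ is integer valued. For some $\ell\ge1$, the law of $\sum_{i\le\ell}(1\{\varepsilon_i\le0\}-\tau)Z_i^c$ has a nonzero absolutely continuous component. Either block may be absent.
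3. $q\tau$ is an integer for some integer $q\ge1$.

The block $Z^d$ holds the intercept and any dummies. The condition on $Z^c$ holds with $\ell=1$ if $Z^c$ has a density. Nothing further is required of $W$.

**Theorem 3.** Suppose that Assumptions 1–4 hold and that $\hat\theta=\sigma(\hat\Gamma)$ for an equivariant rule.

(a) There are vectors $b_j(n)$, depending on $n$ only through $n\bmod q$, such that for every $N$,
$$\mathbb E\hat\theta-\theta_0=\sum_{j=1}^{N-1}\frac{b_j(n)}{n^j}+O(n^{-N}). \tag{11}$$
An expansion of the same form holds for $\mathbb E\phi(\hat\theta)-\phi(\theta_0)$, for every $\phi\in C^\infty(\mathbb R^k)$.

(b) The leading coefficient is $b_1(n)=G^{-1}[\beta(n)-\kappa-\nu]$. Here $\beta(n)=\lim_{r\to\infty}\beta_r(n)$, and $\beta_r(n)$ is the Poisson integral (C.5).

(c) If the rule is symmetric, and either $2\tau n$ is an integer or $Z^d$ is absent, then $\beta(n)=0$ and
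$$\mathbb E\hat\theta-\theta_0=-\frac1nG^{-1}(\kappa+\nu)+O(n^{-2}). \tag{12}$$

**Proof.** Part (a) follows from Lemma C.3. The constant term is $\phi(\theta_0)$ by Corollary 1.

For fixed $r$, Lemma C.3 also gives $n\mathbb E\bar g_{r/n}(\hat\theta)=\beta_r(n)+O(1/n)$. Take $h=r/n$ in (8), multiply by $nG$, and let $n\to\infty$ within a residue class. This gives
$$|Gb_1(n)+\kappa+\nu-\beta_r(n)|\le Ce^{-cr},$$
which proves (b). Under the conditions of (c), every $\beta_r(n)$ is zero by Lemma C.4. $\square$

At the median, (12) holds along all sample sizes. Its error cannot be improved in general.

**Example 3 (Uniform sample quantile).** Let $W=Z=1$, $Y\sim\text{Uniform}(0,1)$, $\Theta=[0,1]$ and $K=0$, and let $\tau n$ be an integer. The midpoint rule gives $\hat\theta=(Y_{(\tau n)}+Y_{(\tau n+1)})/2$, whose bias is $(\frac12-\tau)/(n+1)$. The main term of (12) is $(\frac12-\tau)/n$. For $\tau\neq\frac12$, the difference has exact order $n^{-2}$. $\square$

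### 4.3 Comparison with the literature

The terms $\kappa$ and $\nu$, the symmetrized moments $\bar g_0$, and the idea of isolating one observation all appear in FGW. Their argument removes the linear influence of that observation. Ours moves its outcome to $\pm\infty$, which leaves the estimator exactly unchanged unless its residual is of order $1/n$.

Lee et al. (2018) derive a second-order bias by generalized functions, treating the sample moments as zero at the estimator. Theorem 3(c) gives conditions under which the terms so omitted do vanish. The moments $\tilde g_h$ are smoothed estimating equations of the kind studied by Kaplan and Sun (2017), although we use them only to describe the bias of an unsmoothed estimator.

For classical QR, Portnoy (2012) expands the finite-sample density and obtains a bias of order nearly $1/n$. Mammen et al. (2013) expand moments of kernel regression quantiles. Both rely on optimality conditions for a convex problem, which IVQR lacks.

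Our proof of Theorem 3 borrows the idea of representing the law of an M-estimator by the intensity of its roots (see Almudevar et al., 2000). Since there may be no roots here, we use the solutions of a local minimization problem instead. The Poisson description of small residuals is related to the analysis of QR basic solutions by Knight (2008).

Arellano et al. (2026) and Chiang and Wu (2026) derive the incidental parameter bias of unsmoothed panel quantile estimators, and the former also cover instruments. They handle the scalar individual effects through order statistics. Arellano et al. propose jackknives with general subsample sizes. Chiang and Wu note that the fractional part of $\tau$ times the sample size obstructs higher-order jackknives. The periodic coefficients in (11) describe this effect at every order in our setting. We know of no earlier expansion to all orders for exact IVQR estimators.

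### 4.4 Feasible bias correction

Theorem 2 suggests a small change to the correction of FGW. Let $\widehat{G^{-1}}$ and $\hat b$ estimate $G^{-1}$ and $G^{-1}(\kappa+\nu)$ with root mean squared errors at most $e_n$. For a selection rule and $h=(\log n)^2/n$, set
$$\hat\theta_{bc}\triangleq\hat\theta-\widehat{G^{-1}}\,\bar g_h(\hat\theta)+\hat b/n .$$
By Corollary 1 and Lemma B.5, $\bar g_h(\hat\theta)$ is $O(h)$ in $L^2$. Hence (8) shows that $\hat\theta_{bc}$ has bias $O(n^{-3/2}+e_nh)$.

Theorem 3 allows a much larger reduction, by the split-sample extrapolation of Quenouille (1956) and Dhaene and Jochmans (2015). Let $\bar\theta(p)$ be the average of the estimator over $\lfloor n/p\rfloor$ disjoint blocks of size $p$. Fix $N\ge2$. For $l=1,\dots,N$, let $n_l$ be the largest integer not exceeding $n/l$ with $n_l\equiv n\pmod q$. Define
$$\hat\theta_{jk}\triangleq\sum_{l=1}^Nw_l\,\bar\theta(n_l),\qquad w_l\triangleq\prod_{i\ne l}\frac{n_l}{n_l-n_i}.$$

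**Corollary 3.** Under the conditions of Theorem 3:

(a) $\mathbb E\hat\theta_{jk}-\theta_0=O(n^{-N})$ and $\mathbb E|\hat\theta_{jk}-\hat\theta_1|^2=O(n^{-3/2})$.

(b) If $p\to\infty$, $p=o(n^{2/3})$ and $p\equiv n\pmod q$, then $p\,(\bar\theta(p)-\hat\theta)-b_1(n)\to0$ in $L^2$.

**Proof.** (a) The $w_l$ are the Lagrange weights for extrapolation from the nodes $1/n_l$ to zero. They are bounded, sum to one, and satisfy $\sum_lw_ln_l^{-j}=0$ for $1\le j<N$. Since $b_j(n_l)=b_j(n)$, the first claim follows from (11). Each $\bar\theta(n_l)$ omits $O(1)$ observations, so Corollary 2, applied to each block, gives the second claim.

(b) The differences between the block estimators and their linear terms are i.i.d., with mean $b_1(n)/p+O(p^{-2})$ and variance $O(p^{-3/2})$. So $p$ times their average has mean $b_1(n)+O(1/p)$ and variance $O(p^{3/2}/n)$. Fewer than $p$ observations are omitted, so the average of the linear terms is within $O(\sqrt p/n)$ of $\hat\theta_1$ in $L^2$. Finally, $\hat\theta_1$ is within $O(n^{-3/4})$ of $\hat\theta$ in $L^2$. Both errors are $o(1/p)$. $\square$

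## 5 Implications for empirical practice

The way ties are broken affects the bias of an exact IVQR estimator at its leading order, so it should be part of the definition of the estimator. With an equivariant rule, the jackknife of Corollary 3 removes the bias without a bandwidth. With a symmetric rule and $2\tau n$ an integer, only the explicit terms in (12) need to be corrected. When the choice of minimizer is left to a solver, formula (9) still applies.

Our results are asymptotic. They hold for a fixed dimension and quantile level, with bounded regressors and strong identification, and we have not examined their numerical accuracy. Bias reduction also need not reduce mean squared error. In smooth models, sample splitting is known to raise the higher-order variance (Hahn et al., 2024).

# Appendix

## A Localization, proofs

### A.1 Two standard inequalities

**Maximal inequality.** Let $\mathcal F$ be a VC-subgraph class with a bounded envelope $\bar F$ such that $n\mathbb E\bar F^2\le v$, where $v\ge1$. Then
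$$P\Big(\sup_{\phi\in\mathcal F}\Big|\sum_{i\le n}(\phi(X_i)-\mathbb E\phi)\Big|>t\Big)\le C\exp\Big(-\frac{ct^2}{v+t}\Big).$$
The constants depend only on the VC index and the bound on $\bar F$. This combines the bound $C\sqrt v$ on the mean of the supremum (van der Vaart and Wellner, 1996, Theorem 2.14.1) with the inequality of Talagrand (1996). It applies to any fixed linear combination of the coordinates of $m(\theta)$, or of $m(\theta)-m(\theta')$ with $\theta'$ fixed. In particular,
$$P\big(\sup_\theta|\hat g(\theta)-g(\theta)|>t\big)\le Ce^{-cnt^2}. \tag{A.1}$$

**Concentration function bound** (Esseen, 1968). Consider a sum of $N$ i.i.d. vectors in $\mathbb R^k$ that are bounded by $C$ and have covariance at least $cI$. It falls in a given cube of side $r\ge1$ with probability at most $C(r/\sqrt N)^k$.

### A.2 Proof of Theorem 1

In this proof, $|\cdot|$ is the maximum norm. By equivalence of norms, it suffices to treat $\|s\|=|G^{-1}s|$ and $t\ge1$. Put $V(u)=G^{-1}S(\theta_0+u/n)$ and $\bar V=\mathbb EV$.

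The Jacobian of $g$ is continuous near $\theta_0$. So we can fix $\eta>0$ such that $\{|\theta-\theta_0|\le6\eta\}\subset\Theta$, $\operatorname{Var}m(\theta)\ge cI$ on this cube, and
$$|\bar V(u+v)-\bar V(u)-v|\le|v|/24\qquad\text{if }|u|,|u+v|\le6\eta n. \tag{A.2}$$

**Step 1 (bad grid points are rare).** Let $1\le r\le\eta n$ and $n\ge3$. Call a point $u\in r\mathbb Z^k$ with $|u|\le3\eta n$ *$r$-bad* if
$$|V(u)|\le r\qquad\text{and}\qquad\sup_{|v|\le3r}|V(u+v)-V(u)-v|>r/4 .$$
Split the sample into three blocks, each of size at least $\lfloor n/3\rfloor$. Write $V-\bar V=V_1+V_2+V_3$ for the centered block sums. If $u$ is $r$-bad, then (A.2) shows that for some blocks $a,b$, possibly equal, both of the following events occur:
$$E_a=\Big\{\sup_{|v|\le3r}|V_a(u+v)-V_a(u)|>\frac r{24}\Big\},\qquad E_b'=\Big\{|V_b(u)|\ge\frac{(|u|/2-r)_+}3\Big\}.$$

The increments in $E_a$ have envelope $C1\{|\varepsilon-W'u/n|\le Cr/n\}$. The maximal inequality with $v=Cr$ gives $P(E_a)\le Ce^{-cr}$. Hoeffding's inequality gives $P(E_b')\le C\exp(-c(|u|/2-r)_+^2/n)$.

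At least one block is involved in neither event. Conditionally on the other two blocks, the concentration function bound applies to the event $|V(u)|\le r$. With the Cauchy–Schwarz inequality for $P(E_a\cap E_b')$, we obtain
$$P(u\text{ is }r\text{-bad})\le Ce^{-cr}\min(1,r/\sqrt n)^k\exp\big(-c(|u|/2-r)_+^2/n\big).$$
The sum of the last factor over $u\in r\mathbb Z^k$ is at most $C(1+\sqrt n/r)^k$. Hence
$$P(\text{some point is }r\text{-bad})\le Ce^{-cr}. \tag{A.3}$$

**Step 2 (the coarsest scale).** Let $t\le\eta'n$, where $\eta'>0$ is a small constant. Choose an integer $j\ge0$ with $\bar r=2^jt\in(\eta n/2,\eta n]$, and put $\mathcal L=n(L(t)-\theta_0)$.

By (A.1), $\sup|V-\bar V|\le\eta'n$ with probability at least $1-Ce^{-cn}$. On this event, (2) gives $|V(0)|\le\bar r$ and $\mathcal L\subset\{|u|\le3\bar r\}$, provided that $\eta'$ is small. By (A.3), with probability at least $1-Ce^{-ct}$ there is also no $r$-bad point for $r=t,2t,\dots,\bar r$. We work on the intersection of these events.

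**Step 3 (Newton steps).** For $r=\bar r,\bar r/2,\dots,t$, we construct $u_r\in r\mathbb Z^k$ with
$$|u_r|\le3(\bar r-r),\qquad|V(u_r)|\le r,\qquad\mathcal L\subset\{|u-u_r|\le3r\}.$$
Start from $u_{\bar r}=0$. Given $u_r$ with $r\ge2t$, choose $u_{r/2}\in(r/2)\mathbb Z^k$ within $r/4$ of $u_r-V(u_r)$. Then $|u_{r/2}-u_r|\le5r/4$, which preserves the first property.

Since $u_r$ is not $r$-bad,
$$|V(u_{r/2})|\le|V(u_r)+u_{r/2}-u_r|+r/4\le r/2 .$$
For the same reason, every $u\in\mathcal L$ satisfies $|V(u_r)+u-u_r|\le t+r/4$. Thus $|u-u_{r/2}|\le t+r/2\le3r/2$, which completes the induction.

At the last scale, $u_t\in\mathcal L\subset\{|u-u_t|\le3t\}$. On this cube $|V|\le5t$, because $u_t$ is not $t$-bad. This proves the theorem for $t\le\eta'n$.

**Step 4 (large $t$).** If $t>\eta'n$, then $\Theta$ lies in a cube of side $Ct/n$, and $\|S\|\le Ct$ everywhere. By (A.1), $\theta_0\in L(t)$ with probability at least $1-Ce^{-ct}$. $\square$

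## B Bias formula, proofs

Throughout this appendix, Assumptions 1–3 hold, $\hat\theta=\sigma(\hat\Gamma)$ and $\delta=\hat\theta-\theta_0$. The estimator is a symmetric function of the observations.

Let $\theta^*=\theta_0+\delta^*$ be the estimator based on $S^*=S-m_1$. Let $\hat\theta^\pm=\theta_0+\delta^\pm$ be the estimators with $Y_1=\pm\infty$. Put $M'=\sup_{|z|\le M}\|z\|$ and
$$A^*=\{\theta\in\Theta:\|S^*(\theta)\|\le\min_\Theta\|S^*\|+K+2M'\},\qquad\Delta=\operatorname{diam}A^*,\qquad D=M(|\delta^*|+\Delta).$$
These objects are independent of $X_1$. By the triangle inequality, $\hat A\subset A^*$ for every value of $Y_1\in[-\infty,\infty]$. Together with Corollary 1 for $n-1$ observations, this gives
$$\hat\theta,\hat\theta^\pm,\theta^*\in\overline{\operatorname{conv}}A^*,\qquad P(n\Delta>t)\le Ce^{-ct},\qquad \mathbb ED^p=O(n^{-p/2})\ \text{ for all }p\ge1. \tag{B.1}$$

We use two consequences repeatedly.

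(i) If $m_1(\hat\theta)$ or $m_1(\theta^*)$ differs from $m_1(\theta_0)$, then $|\varepsilon_1|\le D$. Given $X_2,\dots,X_n$, this has probability at most $CD$.

(ii) If $m_1(\hat\theta)\ne m_1(\theta^*)$, then $|Y_1-W_1'\theta^*|\le M\Delta$. Given $X_2,\dots,X_n$, this has probability at most $C\Delta$.

**Lemma B.1.** Let $\chi$ be a scalar function of one observation with $\mathbb E\chi=0$, $\mathbb E\chi^2<\infty$, and $\mathbb E|\chi|1\{|\varepsilon|\le e\}\le Ce$ for all $e>0$. Then
$$\mathbb E\chi(X_1)\delta=-n^{-1}G^{-1}\mathbb E\chi\, m(\theta_0)+O(n^{-3/2}).$$

**Proof.** Put $U^*=\sum_{i\ge2}\chi(X_i)$ and $U=U^*+\chi(X_1)$. By Corollary 1 and symmetry in the observations,
$$O(n^{-1/2})=\mathbb EU\hat g(\hat\theta)=\mathbb E\chi(X_1)m_1(\hat\theta)+\mathbb EU^*m_1(\hat\theta).$$
By (i) and the hypothesis on $\chi$, the first term is $\mathbb E\chi\,m(\theta_0)+O(\mathbb ED)$. By (ii) and (2), the second is
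$$\mathbb EU^*g(\theta^*)+O(\mathbb E|U^*|\Delta)=G\,\mathbb EU^*\delta^*+O(n^{-1/2}).$$
Since $\mathbb EU^*\delta^*=(n-1)\mathbb E\chi(X_2)\delta^*$, this is the claim for sample size $n-1$. $\square$

**Lemma B.2.** $\mathbb E\delta\delta'=\Sigma/n+O(n^{-3/2})$ and $\mathbb E|\hat\theta-\hat\theta_1|^2=O(n^{-3/2})$.

**Proof.** By Corollary 1 and symmetry,
$$O(n^{-3/2})=\mathbb E\hat g(\hat\theta)\delta'=\mathbb Em_1(\theta_0)\delta'+\mathbb E[m_1(\hat\theta)-m_1(\theta_0)]\delta'.$$
Lemma B.1 shows that the first term is $-\Omega(G^{-1})'/n+O(n^{-3/2})$.

In the second term, replace $m_1(\hat\theta)$ by $m_1(\theta^*)$ using (ii), and then $\delta$ by $\delta^*$ using (i). Each step costs $O(\mathbb E\Delta D)=O(n^{-3/2})$. What remains is $\mathbb Eg(\theta^*)\delta^{*\prime}=G\,\mathbb E\delta\delta'+O(n^{-3/2})$. This proves the first claim.

For $\delta_1=\hat\theta_1-\theta_0$, we have $\mathbb E\delta_1\delta_1'=\Sigma/n$ and $\mathbb E\delta_1\delta'=-G^{-1}\mathbb Em_1(\theta_0)\delta'=\Sigma/n+O(n^{-3/2})$. Expanding $\mathbb E|\delta-\delta_1|^2$ proves the second claim. $\square$

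**Lemma B.3.** Equation (10) holds uniformly in $h\ge0$. Moreover, $\hat\theta=\hat\theta^+$ if $\varepsilon_1>D$, and $\hat\theta=\hat\theta^-$ if $\varepsilon_1<-D$.

**Proof.** Suppose that $Y_1>W_1'\theta$ for all $\theta\in A^*$. Replacing $Y_1$ by $+\infty$ then does not change $S$ on $A^*$, and $A^*$ contains the set $\hat A$ for both samples. So $\hat\Gamma$ does not change, and $\hat\theta=\hat\theta^+$. Likewise, $\hat\theta=\hat\theta^-$ if $Y_1\le W_1'\theta$ for all $\theta\in A^*$. This proves the second statement.

We claim that on the event $M\Delta\le h$,
$$1\{Y_1\le W_1'\hat\theta+h\}=1\{Y_1\le W_1'\hat\theta^++h\},\qquad 1\{Y_1<W_1'\hat\theta-h\}=1\{Y_1<W_1'\hat\theta^--h\}.$$
If $\hat\theta\ne\hat\theta^+$, then $Y_1\le W_1'\theta$ for some $\theta\in A^*$, and both sides of the first identity equal one. If $\hat\theta\ne\hat\theta^-$, then $Y_1>W_1'\theta$ for some $\theta\in A^*$, and both sides of the second equal zero.

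When $M\Delta>h$, an identity can fail only if $Y_1$ is within $M\Delta$ of $W_1'\theta^*\pm h$. So the probability of failure is at most
$$C\,\mathbb E\Delta1\{M\Delta>h\}\le Ce^{-cnh}/n.$$
By symmetry, $\mathbb E\bar g_h(\hat\theta)$ is the expectation of the first summand in (5). Substitute the two identities and integrate out $Y_1$, on which $\hat\theta^\pm$ do not depend. This gives (10). $\square$

**Lemma B.4.** With $\Psi=f(0|W,Z)ZW'$,
$$\tfrac12\mathbb E\Psi_1(\delta^++\delta^-)=G\,\mathbb E\delta+\kappa/n+O(n^{-3/2}).$$

**Proof.** Write $f_0=f(0|W,Z)$, $p^-=F(0|W,Z)$ and $p^+=1-p^-$. Define $\omega^+=1\{\varepsilon>0\}/p^+$ and $\omega^-=1\{\varepsilon\le0\}/p^-$, with $0/0=0$.

By Assumption 2, $f_0/2\le f(e|W,Z)\le3f_0/2$ for $|e|\le c_0f_0$, where $c_0>0$ is a constant. Hence $p^\pm\ge cf_0^2$, and
$$\mathbb E[(f_0\omega^\pm)^2\mid W,Z]\le C,\qquad\mathbb E[f_0\omega^\pm1\{|\varepsilon|\le e\}\mid W,Z]\le Ce. \tag{B.2}$$
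For the second bound, note that its left side is at most $\frac32f_0^2e/p^\pm$ if $e\le c_0f_0$, and at most $f_0\le e/c_0$ otherwise.

Since $\delta^\pm$ does not depend on $Y_1$, we have $\mathbb E\Psi_1\delta^\pm=\mathbb E\Psi_1\omega_1^\pm\delta^\pm$. By Lemma B.3, $\omega_1^\pm(\delta^\pm-\delta)=0$ unless $|\varepsilon_1|\le D$. Therefore (B.2) gives
$$\mathbb E\Psi_1\delta^\pm=G\,\mathbb E\delta+\mathbb E(\Psi_1\omega_1^\pm-G)\delta+O(\mathbb E\Delta D).$$
By (B.2), Lemma B.1 applies to each entry of $\Psi\omega^\pm-G$. So the middle term is $-n^{-1}\mathbb E\Psi\omega^\pm G^{-1}m(\theta_0)+O(n^{-3/2})$. Its main part equals $\tau\,\mathbb E\Psi G^{-1}Z/n$ for the plus sign and $(\tau-1)\mathbb E\Psi G^{-1}Z/n$ for the minus sign. Their average is $\kappa/n$. $\square$

**Lemma B.5.** Let $a(W,Z)$ be bounded and $\log n/n\le h\le1$. Then
$$\sup_{\theta\in\operatorname{conv}\Theta}\big|(\mathbb E_n-\mathbb E)\,a\,1\{|Y-W'\theta|\le h\}\big|$$
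is $O(\sqrt{h\log n/n})$ in $L^2$.

**Proof.** Cover $\operatorname{conv}\Theta$ by $O(n^k)$ balls of radius $1/n$. On a ball with center $\theta'$, the indicator varies only if $\big||Y-W'\theta'|-h\big|\le M/n$, an event of probability $O(1/n)$. Apply Bernstein's inequality and a union bound to these events and to the functions at the centers. The resulting bound is $C(\sqrt{h\log n/n}+\log n/n)$. $\square$

## C Expansion to all orders, proofs

Throughout this appendix, Assumptions 1–4 hold and $\sigma$ is equivariant.

### C.1 A local limit theorem

Let $H$ be the closed subgroup of $\mathbb R^k$ generated by the differences of points in the support of $m(\theta_0)$. By (1), this support contains $(1-\tau)z$ and $-\tau z$ for each $z\in\operatorname{supp}Z$. So $\operatorname{supp}Z\subset H$.

Fix $z_0\in\operatorname{supp}Z$. For every $\theta$, a sum of $N$ terms $m_i(\theta)$ lies in the coset
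$$H_N\triangleq H-N\tau z_0,$$
which depends only on $N\bmod q$.

Let $k_d,k_c$ be the dimensions of the two blocks. The discrete block of $\sum_{i\le\ell}m_i(\theta_0)$ takes finitely many values in $q^{-1}\mathbb Z^{k_d}$. For one of these values, the continuous block has a nonzero absolutely continuous component. The difference set of a set of positive Lebesgue measure contains a neighborhood of zero, so $H\supset\{0\}\times\mathbb R^{k_c}$. Since $\operatorname{supp}Z$ spans $\mathbb R^k$, it follows that $H=\Lambda\times\mathbb R^{k_c}$ for a lattice $\Lambda$ of full rank.

Give each coset the measure $\lambda$ equal to the covolume of $\Lambda$ times the product of counting and Lebesgue measure. Let $\hat H$ be the product of $\mathbb R^{k_c}$ and a closed, centered fundamental parallelepiped of the dual lattice $\{\xi:\xi'\Lambda\subset2\pi\mathbb Z\}$.

Let $\mu_{\theta,h}$ be the law of $m(\theta)$ restricted to the event $|Y-W'\theta|>h$. Its Fourier transform is
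$$\varphi(\theta,\xi,h)=\mathbb E\Big[e^{i(1-\tau)\xi'Z}F\big(W'(\theta-\theta_0)-h\,|W,Z\big)+e^{-i\tau\xi'Z}\big\{1-F\big(W'(\theta-\theta_0)+h\,|W,Z\big)\big\}\Big].$$
This function is smooth near $(\theta_0,0,0)$.

**Lemma C.1.** Let $\zeta_2:\mathbb R^k\to[0,1]$ be smooth, equal to one near zero, and compactly supported in the interior of $\hat H$. There is $\epsilon_0>0$ with the following property. If $|\theta-\theta_0|+h\le\epsilon_0$, $N\ge0$, $t\ge1$, and $\Phi$ is measurable with $|\Phi(s)|\le1\{|s|\le t\}$, then
$$\int\Phi\,d\mu_{\theta,h}^{*N}=\frac1{(2\pi)^k}\int_{H_N}\Phi(s)\int\zeta_2(\xi)e^{-i\xi's}\varphi(\theta,\xi,h)^N\,d\xi\,\lambda(ds)+O(t^ke^{-cN}),$$
uniformly in all these quantities.

**Proof.** The measure $\mu_{\theta_0,0}^{*\ell}$ dominates a nonzero measure $\alpha_0$ with a bounded $\lambda$-density. By the definition of $H$, $|\varphi(\theta_0,\xi,0)|<1$ on $\hat H\setminus\{0\}$. By the Riemann–Lebesgue lemma for $\alpha_0$, its upper limit at infinity is also less than one.

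The total variation distance between $\mu_{\theta,h}$ and $\mu_{\theta_0,0}$ is $O(|\theta-\theta_0|+h)$. So, for small $\epsilon_0$, we have $|\varphi|\le e^{-c}$ on $\hat H\cap\{\zeta_2\ne1\}$. Also, $\alpha=\alpha_0\wedge\mu_{\theta,h}^{*\ell}$ has mass at least $c$ and a bounded density.

Write $\mu_{\theta,h}^{*\ell}=\alpha+\gamma$ and $j=\lfloor N/(2\ell)\rfloor$. Expand
$$\mu_{\theta,h}^{*N}=\mu_{\theta,h}^{*(N-j\ell)}*(\alpha+\gamma)^{*j}$$
and discard the terms with at most one factor $\alpha$. Their total mass is $O(e^{-cN})$. The remaining measure has a Fourier transform bounded by $j^2|\varphi|^{N/2}|\hat\alpha|^2$, and $\int_{\hat H}|\hat\alpha|^2\le C$ by Plancherel's theorem.

Its $\lambda$-density is therefore given by Fourier inversion over $\hat H$. The part of the inversion integral with weight $1-\zeta_2$ is $O(e^{-cN})$. In the part with weight $\zeta_2$, restoring the discarded terms costs $O(e^{-cN})$. Finally, $\lambda\{|s|\le t\}\le Ct^k$. $\square$

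Near $(\theta_0,0,0)$, put $\psi=\log\varphi$. Then $\operatorname{Re}\psi(\theta,\xi,0)\le0$ and
$$\psi(\theta,\xi,0)=i\xi'G(\theta-\theta_0)-\tfrac12\xi'\Omega\xi+O(|\xi|^3+|\theta-\theta_0|^3). \tag{C.1}$$
The negative Hessian at $(\theta_0,0)$ has determinant $(\det G)^2$, so this critical point is nondegenerate and isolated.

Fix $\zeta_2$ with small support. Then fix a smooth cutoff $\zeta_1(\theta)$ that equals one near $\theta_0$ and is supported in a ball of radius less than $\epsilon_0/2$ in the interior of $\Theta$. We take the supports so small that their product contains no other critical point, and that on this product $\varphi$ is smooth with $|\varphi-1|\le\frac12$ for small $h$.

### C.2 Reduction to a window

Let $R$ be a large integer. A *configuration* is a finite list $\mathbf x=(x_j,w_j,z_j)_{j\le J}$ with $|x_j|\le MR$. For $s\in\mathbb R^k$ and $|u|<R$, define
$$S_{s,\mathbf x}(u)=s+\sum_{j\le J}z_j\big(1\{x_j\le w_j'u\}-1\{x_j\le0\}\big).$$
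Let $T=T(s,\mathbf x)$ be the result of applying (4) and $\sigma$ to this function, with the open ball $\{|u|<R\}$ in place of $\Theta$.

Fix a bounded, even probability density $\rho$ supported in the unit ball, and a small constant $c_1>0$. Put
$$\pi_R(s,\mathbf x)=\rho(T)\,1\Big\{\min_{|u|<R/2}\|S_{s,\mathbf x}(u)\|\le c_1R\Big\}.$$

For a given $\theta$, let $\mathbf x_\theta$ list the triples $(n(Y_i-W_i'\theta),W_i,Z_i)$ whose first entry is at most $MR$ in absolute value. Then $S(\theta+u/n)=S_{S(\theta),\mathbf x_\theta}(u)$ for $|u|<R$.

We treat two statistics $\hat\Phi$ together. Each has a local counterpart $\Phi(\theta,\eta,s,\mathbf x)$.

1. For smooth $\phi$, take $\hat\Phi=\phi(\hat\theta)$ and $\Phi=\phi(\theta+\eta T)$.
2. For fixed $r\ge0$, take $\hat\Phi=n\bar g_{r/n}(\hat\theta)$ and $\Phi=\bar S_r(s,\mathbf x)$, where
$$\bar S_r(s,\mathbf x)=s+\sum_{j\le J}z_j\big(\tfrac121\{x_j\le w_j'T+r\}+\tfrac121\{x_j<w_j'T-r\}-1\{x_j\le0\}\big).$$

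Constants below may depend on $\phi$ or $r$.

**Lemma C.2.** There is $R_0$ such that, for $R_0\le R\le cn$,
$$\mathbb E\hat\Phi=n^k\int\zeta_1(\theta)\,\mathbb E\big[\pi_R(S(\theta),\mathbf x_\theta)\,\Phi(\theta,1/n,S(\theta),\mathbf x_\theta)\big]\,d\theta+O(n^{k+1}e^{-cR}).$$

**Proof.** Consider the event on which $L(c_1R)\neq\emptyset$, $n\operatorname{diam}L(2c_1R)<R/4$, and $\zeta_1=1$ within distance $1/n$ of $\hat\theta$. For small $c_1$, Theorem 1 and Corollary 1 show that it has probability at least $1-Ce^{-cR}$. On this event $\hat A\subset L(2c_1R)$, provided that $c_1R\ge K$.

Let $\theta\in\operatorname{supp}\zeta_1$. The ball of radius $R/n$ around $\theta$ lies in $\Theta$. If the indicator in $\pi_R$ equals one, then $\hat A$ lies within $3R/(4n)$ of $\theta$. The window problem then has the same minimum and the same near-minimizers as the full problem. Equivariance gives $T=n(\hat\theta-\theta)$.

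Conversely, suppose that $n|\hat\theta-\theta|\le1$ and $R>4$. Then every minimizer lies at distance less than $R/(2n)$ from $\theta$, so the indicator equals one.

Thus $\pi_R(S(\theta),\mathbf x_\theta)=\rho(n(\hat\theta-\theta))$. Where this is nonzero, $\Phi=\hat\Phi$, provided in the second case that $MR>M+r$. Since $\rho$ integrates to one, $\hat\Phi=n^k\int\zeta_1\pi_R\Phi\,d\theta$ on the event. Off the event, both sides are $O(n^{k+1})$. $\square$

### C.3 Stationary phase

We use Theorem 7.7.5 of Hörmander (1990) in the following form. Let $\psi$ be smooth near a compact set in $\mathbb R^{2k}$, with $\operatorname{Re}\psi\le0$. Suppose that its only critical point in the set is $v_0$, that $\psi(v_0)=0$, and that $\psi''(v_0)$ is nonsingular. Then, for every $N$ and all smooth $a$ supported in the set,
$$\Big(\frac n{2\pi}\Big)^k\int e^{n\psi}a\,dv=\det(-\psi''(v_0))^{-1/2}\sum_{j<N}n^{-j}(\mathcal D_ja)(v_0)+O\big(n^{k-N}\|a\|_{C^{2N}}\big). \tag{C.2}$$
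Here $\mathcal D_j$ is a differential operator of order $2j$ that depends only on $\psi$, and $\mathcal D_0$ is the identity. For the phase (C.1), the prefactor is $|\det G|^{-1}$.

Let $\Pi_R$ be a Poisson process of triples with intensity $1\{|x|\le MR\}\,dx\,f(0|w,z)P(dw,dz)$.

**Lemma C.3.** For either choice of $\hat\Phi$, there are coefficients $d_j(n)$, depending only on $n\bmod q$, such that for every $N$,
$$\mathbb E\hat\Phi=\sum_{j<N}d_j(n)n^{-j}+O(n^{-N}).$$
For the second choice, $d_0(n)$ equals $\beta_r(n)$ in (C.5).

**Proof.** Fix the residue class of $n$. The proof has four steps.

**Step 1 (an oscillatory integral).** In the expectation in Lemma C.2, sum over the number $J$ of observations in $\mathbf x_\theta$. They can be chosen in $\binom nJ$ ways. Each has the subprobability law
$$n^{-1}f\big(w'(\theta-\theta_0)+x/n\,|w,z\big)\,dx\,P(dw,dz),\qquad|x|\le MR.$$
Together they contribute $y(\mathbf x)=\sum_jz_j(1\{x_j\le0\}-\tau)\in H_J$ to $S(\theta)$. The contribution of the other observations has the law $\mu_{\theta,MR/n}^{*(n-J)}$.

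Where $\pi_R\ne0$, we have $|s|+|\Phi|\le C(R+J)$. Apply Lemma C.1 with $n-J$ summands. The total error is at most
$$Cn^k\sum_{J\le n}\frac{(CR)^J}{J!}(R+J)^{k+1}e^{-c(n-J)}\le Cn^ke^{CR-cn}.$$
We obtain
$$\mathbb E\hat\Phi=\Big(\frac n{2\pi}\Big)^k\iint e^{n\psi(\theta,\xi,0)}a_R(\theta,\xi,1/n)\,d\theta\,d\xi+O\big(n^{k+1}e^{-cR}+n^ke^{CR-cn}\big), \tag{C.3}$$
where
$$\begin{aligned}a_R(\theta,\xi,\eta)={}&\zeta_1(\theta)\zeta_2(\xi)\exp\Big\{MR\int_0^1\partial_h\psi(\theta,\xi,vMR\eta)\,dv\Big\}\sum_{J\ge0}\frac{\prod_{l=0}^{J-1}(1-l\eta)}{J!\;\varphi(\theta,\xi,MR\eta)^J}\\&\times\int\!\!\int_{H_n}\pi_R\,\Phi\,e^{-i\xi'(s-y(\mathbf x))}\,\lambda(ds)\prod_{j\le J}f\big(w_j'(\theta-\theta_0)+\eta x_j\,|w_j,z_j\big)\,dx_j\,P(dw_j,dz_j).\end{aligned}$$
At $\eta=1/n$, the exponential factor equals $[\varphi(\theta,\xi,MR/n)/\varphi(\theta,\xi,0)]^n$, and the terms with $J>n$ vanish. The function $a_R$ depends on $n$ only through the fixed coset $H_n$.

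**Step 2 (expansion for a given window).** The non-smooth objects $T$, $\pi_R$ and $\bar S_r$ do not depend on $(\theta,\xi,\eta)$. So each term of $a_R$ is smooth in these variables for $0\le\eta\le c/R$. By the product rule, every derivative of order at most $p$ of the $J$th term is bounded by
$$C_p(R+J)^{C_p}e^{CR}\,\frac{(CR)^J}{J!}\prod_{l=0}^{J-1}(1+l\eta).$$
Here $C$ does not depend on $p$, because at most $p$ factors are differentiated.

Now use $(R+J)^{C_p}\le C_p'e^{R+J}$, together with
$$\sum_{J\ge0}\frac{x^J}{J!}\prod_{l=0}^{J-1}(1+l\eta)=(1-\eta x)^{-1/\eta}\le e^{2x}\qquad(0\le\eta x\le\tfrac12).$$
After reducing $c$, the differentiated series converge uniformly, and $\|a_R\|_{C^p}\le C_pe^{C_*R}$ with $C_*$ independent of $p$.

Expand $a_R$ in $\eta$ at zero to order $N+k$, and apply (C.2) with $N+k$ terms to each Taylor coefficient. By (C.3), there are coefficients $d_{j,R}$ and a constant $c_*>0$, none depending on $N$, such that
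$$\Big|\mathbb E\hat\Phi-\sum_{j<N}d_{j,R}\,n^{-j}\Big|\le C_N\big(e^{C_*R}n^{-N}+n^{k+1}e^{-c_*R}\big),\qquad R_0\le R\le cn. \tag{C.4}$$
Here we have enlarged $C_*$ to absorb the last error in (C.3).

**Step 3 (the coefficients converge).** We use the fact that $\mathbb E\hat\Phi$ does not depend on $R$. Fix $j$. Choose $\epsilon>0$ with $\epsilon(k+1+j)\le c_*/2$, and then $N>j$ with $N\epsilon\ge C_*+c_*$.

Let $n_0$ represent the residue class, and consider the sample sizes $n^{(i)}=n_0+iq\lceil e^{\epsilon R}\rceil$, $i=1,\dots,N$. Subtract (C.4) for $R$ from (C.4) for $R+1$. This shows that the polynomial
$$x\mapsto\sum_{l<N}(d_{l,R+1}-d_{l,R})\,e^{-l\epsilon R}x^l$$
is $O(e^{(k+1)\epsilon R-c_*R})$ at the $N$ points $e^{\epsilon R}/n^{(i)}$.

As $R\to\infty$, these points converge to the distinct limits $1/(iq)$. By Lagrange interpolation, the coefficients of the polynomial obey the same bound. Hence $|d_{j,R+1}-d_{j,R}|\le C_je^{-c_*R/2}$. So $d_{j,R}$ has a limit $d_j$, and
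$$|d_{j,R}-d_j|\le C_je^{-c_*R/2}.$$

Given a target order $N'$, put $A=2(N'+k+1)/c_*$. Use (C.4) with $R=\lceil A\log n\rceil$ and $N\ge N'+C_*A$. All errors are then $O(n^{-N'})$, including those from replacing $d_{j,R}$ by $d_j$ and from dropping the terms with $j\ge N'$. This proves the expansion.

**Step 4 (the constant term).** By (C.2), $d_{0,R}=|\det G|^{-1}a_R(\theta_0,0,0)$. Since $\partial_h\psi(\theta_0,0,0)=-2\mathbb Ef(0|W,Z)$, the exponential factor in $a_R(\theta_0,0,0)$ is the probability that $\Pi_R$ is empty. Together with the sum over $J$, it forms an expectation under the law of $\Pi_R$. For the second choice of $\hat\Phi$, this gives $d_0(n)=\beta_r(n)$, where
$$\beta_r(n)\triangleq\lim_{R\to\infty}\frac1{|\det G|}\int_{H_n}\mathbb E\big[\pi_R(s,\Pi_R)\,\bar S_r(s,\Pi_R)\big]\,\lambda(ds). \tag{C.5}$$
$\square$

### C.4 Symmetric rules

**Lemma C.4.** If $\sigma$ is symmetric, and either $2\tau n$ is an integer or $Z^d$ is absent, then $\beta_r(n)=0$ for all $r$.

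**Proof.** In the first case $2\tau nz_0\in H$, and in the second $H=\mathbb R^k$. Either way, $-H_n=H_n$.

Let $\mathbf x^-$ be the configuration obtained by changing the sign of each $x_j$. The map $(s,\mathbf x)\mapsto(-s,\mathbf x^-)$ preserves the product of $\lambda$ and the law of $\Pi_R$. Almost surely no $x_j$ is zero, and then
$$S_{-s,\mathbf x^-}(-u)=-S_{s,\mathbf x}(u)$$
for every $u$ outside the hyperplanes $\{u:w_j'u=x_j\}$.

The values on the hyperplanes do not matter. Given the marks $(w_j,z_j)$, the $x_j$ have a joint density. So, almost surely, the hyperplanes through any point have linearly independent normals. There is then a direction $v$ with $w_j'v>0$ for all of them, and a small move in this direction leaves every hyperplane without changing $S_{s,\mathbf x}$. Minima over open balls and the closed graph in (4) are therefore determined by the values off the hyperplanes.

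It follows that the map sends the closed graph $\Gamma$ to $-\Gamma$, and hence $T$ to $-T$. Since $\rho$ is even, $\pi_R$ is unchanged. Substitution in the definition of $\bar S_r$ gives $\bar S_r(-s,\mathbf x^-)=-\bar S_r(s,\mathbf x)$. The integral in (C.5) is thus zero for every $R$. $\square$
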